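# Nearly Optimal Partition Decompositions of General Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matroid with cover number $\alpha$ is $(b,c)$-decomposable if its elements can be split into parts of size at most $c\alpha$ so that every transversal is a union of $b$ independent sets. Constant $b$ and $c$ do not always suffice, but the known lower bounds are at most logarithmic in the number $n$ of elements. We show that, up to polylogarithmic factors, all $n$-element loopless matroids are $(b,c)$-decomposable exactly when $b^3c\ge n$. More generally, for each fixed $\epsilon>0$, we determine the worst-case $b$ up to polylogarithmic factors for every cover number and every part size at least $n^\epsilon$. We also characterize the best $b$ for each individual matroid within a factor of $O(\log n)$. Our upper bounds are existential. For algorithms that make polynomially many independence queries, we show that the threshold is instead $b^2c=n$, up to a logarithmic factor.

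*Keywords:* Matroid, Partition Decomposition, Cover Number, Lower Bound

## 1. Introduction

Let $M=(X,\mathcal I)$ be a matroid with rank function $r$. All matroids in this paper are loopless. The **cover number** $\alpha(M)$ is the least number of independent sets whose union is $X$. In their work on covering the intersection of several matroids, Im, Moseley and Pruhs [11] introduced the following way to replace a matroid by a partition.

**Definition 1.** *Let $b\ge1$ be an integer and let $c\ge1$. A partition of $X$ is a $b$-partition if every set with at most one element from each part can be covered by $b$ independent sets. It is a $(b,c)$-decomposition if, in addition, all parts have size at most $c\cdot\alpha(M)$.*

We write $b_s(M)$ for the least $b$ such that $M$ has a $b$-partition into parts of size at most $s$. This paper is about the worst case of this quantity.

> **Partition Decomposition Problem:** Given positive integers $n$, $\alpha$ and $s$, determine $b(n,\alpha,s)$, the maximum of $b_s(M)$ over all matroids with at most $n$ elements and cover number at most $\alpha$.

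### 1.1. Background

Graphic, laminar and transversal matroids and gammoids are $(O(1),O(1))$-decomposable [11]. Bérczi, Schwarcz and Yamaguchi [6] conjectured that all matroids are $(1,2)$-decomposable. The paper [11] asks whether some constants $b$ and $c$ work for all matroids, and, if they do not, whether decomposability can be characterized.

Constants do not work. For the binary projective geometry with $n$ points, Abdolazimi, Karlin, Klein and Oveis Gharan [1] showed that $b=1$ forces $c=\Omega(\log n)$. Leichter, Moseley and Pruhs [13] showed that $b$ and $c$ cannot both be bounded for this geometry. Its rank is $O(\log n)$, so it cannot give more than a logarithmic lower bound.

On the other side, the only general upper bounds that we know are trivial. Singletons form an $\alpha$-partition, and any partition into $\lceil n/s\rceil$ parts is an $\lceil n/s\rceil$-partition. Together these give a $(b,c)$-decomposition when $b^2c\ge2n$. So for constant $c$, the worst-case $b$ was not known to be even logarithmic, and it might have been as large as $\sqrt n$.

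### 1.2. Our Results

Logarithms written $\log$ have base 2. For an integer $t\ge2$, let

$$\Phi_t(n,\alpha,s)=\min\Big\{\alpha^{1-1/t},\ \frac{\alpha}{s}\Big(\frac n\alpha\Big)^{1/(t-1)}\Big\}.$$

Sections 3 and 4 prove the two halves of our main theorem.

**Theorem 2.** *For every integer $t\ge2$ there is a constant $\kappa_t$ such that, whenever $n\ge2$, $\alpha\le n$ and $n^{1/t}\le s\le n^{1/(t-1)}$,*

$$\frac{\Phi_t(n,\alpha,s)}{(\log 2n)^{\kappa_t}}\ \le\ b(n,\alpha,s)\ \le\ O(t\log^2 n)\cdot\Phi_t(n,\alpha,s).$$

For example, the answer for $s\ge\sqrt n$ is $\min\{\sqrt\alpha,\,n/s\}$, up to polylogarithmic factors. As $s$ decreases, the answer climbs a staircase whose flat steps have heights $\alpha^{1/2},\alpha^{2/3},\alpha^{3/4},\dots$. Since $b(n,\alpha,s)$ is nonincreasing in $s$, the theorem also shows that singletons are optimal within a factor $n^{o(1)}$ when $s=n^{o(1)}$.

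Maximizing over $\alpha$ gives the trade-off between $b$ and $c$.

**Corollary 3.** *There is an absolute constant $C$ such that the following hold for all $n\ge2$.*

- *If $b^3c\ge Cn(\log 2n)^4$, then every matroid with $n$ elements is $(b,c)$-decomposable.*
- *If $b^3c\le n/(\log 2n)^C$, then some matroid with $n$ elements is not $(b,c)$-decomposable.*

Thus the worst-case $b$ for constant $c$ is $n^{1/3}$, and the worst-case $c$ for constant $b$ is $n$, both up to polylogarithmic factors.

The upper bound rests on an approximate min-max theorem that holds for each individual matroid.

**Definition 4.** *An $s$-obstruction consists of nonnegative weights $z_e$ on the elements and $\mu_F$ on the nonempty flats such that $\sum_F\mu_F\,r(F)\le1$ and*

$$\sum_{e\in S}z_e\ \le\sum_{F:\,F\cap S\ne\emptyset}\mu_F\qquad\text{for all }S\subseteq X\text{ with }|S|\le s.$$

*Its value is $\sum_e z_e$. Let $\beta_s(M)$ be the largest value of an $s$-obstruction.*

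Informally, an obstruction is a family of flats of low rank such that every small set meets many of them.

**Theorem 5.** *Every matroid $M$ with $n$ elements satisfies $\beta_s(M)\le b_s(M)\le\lceil6\beta_s(M)\ln 4n\rceil$.*

To bound the value of an obstruction, we sample flats from it. We show, by induction on $j$, that the sample spans most of any sufficiently dense set of size at most $s^j$. If the value is too large, then a sample of small rank spans too many elements, which contradicts the cover number. For the lower bound we build a random matroid with $t-1$ nested levels of low-rank sets, one for each step of this induction.

The decompositions of Corollary 3 cannot in general be found from an oracle. In that model the trivial bound is almost optimal.

**Theorem 6.** *If $b^2c\ge2n$, then a $(b,c)$-decomposition of an $n$-element matroid can be computed in polynomial time from an independence oracle. Conversely, let $k\ge1$ and suppose that $b^2c\le n/(192(k+9)\log 2n)$. Then no randomized algorithm that makes at most $n^k$ independence queries finds a $(b,c)$-decomposition of every $n$-element laminar matroid with probability at least $1/2$.*

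Section 5 proves Corollary 3 and Theorem 6, and gives a polynomial lower bound for linear matroids.

## 2. Related Results

Gammoids are $(1,2)$-decomposable [6], and such a decomposition can be computed efficiently [12]. The case $b=1$ for binary matroids is studied in [5]. Partition decompositions remain useful for covering an intersection in which one matroid is arbitrary [3]. Arndt, Moseley, Pruhs, Swamy and Zlatin [2] recently obtained constant approximation ratios for any constant number of arbitrary matroids, without using decompositions.

For $t=2$, the matroid of Section 4 is essentially the expander-based matroid that Balcan and Harvey [4] constructed to prove lower bounds for learning. Our construction extends theirs from one level of low-rank sets to any fixed number of levels. Defining a rank as the minimum of a counting function over supersets is also the idea behind Hrushovski's predimension construction [10].

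The proof of Theorem 5 uses the standard randomized rounding for set cover. Theorem 6 adapts the hidden-set argument of [9, 16]. Pairwise independent sets of low rank, which we use in Section 5.3, appear as an obstacle in [13] and in the work of Dughmi, Kalayci and Patel [7] on stochastic selection.

## 3. Constructing Partition Decompositions

Edmonds' theorem [8] says that a set $Y$ can be covered by $b$ independent sets if and only if $|Z|\le b\,r(Z)$ for all $Z\subseteq Y$. Applying it to transversals gives the following.

**Observation 7.** *A partition is a $b$-partition if and only if every set $Z$ meets at most $b\,r(Z)$ parts. It suffices to check this for flats.*

We will often use the following Chernoff bound [14, Theorem 4.4]. If $N$ is a sum of independent $0/1$ random variables, then

$$\Pr[N\ge x]\le2^{-x}\qquad\text{for all }x\ge6\,\mathbb E[N].\tag{1}$$

The upper bound that we prove is the following.

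**Theorem 8.** *Let $M$ have $n\ge2$ elements and cover number at most $\alpha$. For all positive integers $s$ and $t$,*

$$b_s(M)=O(t\log^2n)\cdot\alpha^{1-1/t}\max\{1,\ n^{1/t}/s\}.$$

Applying this with $t$ and with $t-1$ gives the upper bound in Theorem 2.

### 3.1. Obstructions Characterize Decomposability

*Proof of Theorem 5.* Consider a linear program with a variable $\beta\ge0$ and a variable $y_S\ge0$ for each nonempty set $S$ of size at most $s$. It minimizes $\beta$ subject to

$$\sum_{S\ni e}y_S\ge1\quad\text{for all }e\in X,\qquad\sum_{S:\,S\cap F\ne\emptyset}y_S\le\beta\,r(F)\quad\text{for all nonempty flats }F.$$

Its dual asks for an $s$-obstruction of maximum value, so its optimum is $\beta_s(M)$. By Observation 7, a $b$-partition with parts of size at most $s$ is a feasible solution with $\beta=b$. This proves the first inequality.

Now take an optimal solution $(y,\beta)$. The constraint for a flat of rank one shows that $\beta\ge1$. Select each $S$ independently with probability $\min\{1,y_S\ln4n\}$. A given element is left uncovered with probability at most $1/(4n)$.

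By (1), a given flat of rank $j$ meets more than $6\beta j\ln4n$ selected sets with probability at most $(4n)^{-4j}$. There are at most $n^j$ flats of rank $j$. So with positive probability all elements are covered, and each flat $F$ meets at most $6\beta\,r(F)\ln4n$ selected sets. Assign each element to one selected set that contains it, and apply Observation 7. □

### 3.2. Obstructions Have Small Value

Fix an $s$-obstruction $(z,\mu)$ of value $\beta>0$, and let $H_n$ be the $n$th harmonic number. For some $i$, the $i$th largest weight $z_e$ is at least $\beta/(iH_n)$, as otherwise the weights would sum to less than $\beta$. Call this weight $\zeta$, and let $Y$ consist of the $i$ heaviest elements. Then $\zeta|Y|\ge\beta/H_n$, and

$$\zeta|S|\le\sum_{F:\,F\cap S\ne\emptyset}\mu_F\qquad\text{for all }S\subseteq Y\text{ with }|S|\le s.\tag{2}$$

Let each flat $F$ arrive according to an independent Poisson process of rate $\mu_F$. Let $U_\tau$ be the union of the flats that arrive by time $\tau$. Since $\sum_F\mu_Fr(F)\le1$, we have $\mathbb E[r(U_\tau)]\le\tau$. We write $r(Z\mid A)=r(Z\cup A)-r(A)$. By submodularity, this does not increase when $A$ grows.

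**Lemma 9.** *For all $Z,A\subseteq X$ and $\tau>0$,*

$$\mathbb E\sum_F\mu_F\,r(Z\cap F\mid A\cup U_\tau)\le r(Z\mid A)/\tau.$$

*Proof.* Suppose that $F$ arrives when $A\cup U_x=B$. Then $r(Z\mid A\cup U_x)$ drops by

$$r(Z\mid B)-r(Z\mid B\cup F)\ \ge\ r(Z\mid B)-r(Z\mid B\cup(Z\cap F))\ =\ r(Z\cap F\mid B).$$

The total drop is at most $r(Z\mid A)$. Hence

$$\int_0^\tau\mathbb E\sum_F\mu_F\,r(Z\cap F\mid A\cup U_x)\,dx\le r(Z\mid A).$$

The lemma follows because the integrand is nonincreasing in $x$. □

For $j\ge0$, let $m_j(Z,B)=\min\{s^j,|Z\setminus\mathrm{cl}(B)|\}$. This counts the elements of $Z$ that $B$ does not span, up to a cap of $s^j$. For $Z\subseteq Y$ and $j\ge1$, we have

$$\zeta\,m_j(Z,B)\le\sum_F\mu_F\,m_{j-1}(Z\cap F,B).\tag{3}$$

To see this, choose $m_j(Z,B)$ elements of $Z\setminus\mathrm{cl}(B)$ and split them into at most $s^{j-1}$ sets of size at most $s$. A flat $F$ meets at most $m_{j-1}(Z\cap F,B)$ of these sets. Summing (2) over the sets gives (3).

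**Lemma 10.** *For all $j\ge0$, $Z\subseteq Y$, $A\subseteq X$ and $\tau>0$,*

$$\mathbb E\,m_j(Z,A\cup U_{j\tau})\le r(Z\mid A)/(\zeta\tau)^j.$$

*Proof.* For $j=0$, this says that $r(Z\mid A)\ge1$ when $A$ does not span $Z$. Let $j\ge1$. The arrivals during $(\tau,j\tau]$ are independent of $U_\tau$, and their union is distributed as $U_{(j-1)\tau}$. So we may condition on $U_\tau$ and use the induction hypothesis with $A\cup U_\tau$ in place of $A$. Together with (3), this gives

$$\zeta\,\mathbb E\,m_j(Z,A\cup U_{j\tau})\le\sum_F\mu_F\,\mathbb E\,m_{j-1}(Z\cap F,A\cup U_{j\tau})\le\frac{\mathbb E\sum_F\mu_F\,r(Z\cap F\mid A\cup U_\tau)}{(\zeta\tau)^{j-1}}.$$

Lemma 9 completes the induction. □

*Proof of Theorem 8.* Let $\gamma=\zeta|Y|$, $\tau=|Y|/(2\alpha t)$ and $U=U_{(t-1)\tau}$. The cover number is at most $\alpha$, so

$$\mathbb E|\mathrm{cl}(U)|\le\alpha\,\mathbb E[r(U)]\le|Y|/2.$$

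Also $m_t(Y,U)\ge\min\{1,s^t/|Y|\}\cdot|Y\setminus\mathrm{cl}(U)|$. Taking expectations, and then using (3) and Lemma 10 with $A=\emptyset$, we get

$$\frac\gamma2\min\Big\{1,\frac{s^t}{n}\Big\}\le\zeta\,\mathbb E\,m_t(Y,U)\le\frac{\sum_F\mu_F\,r(F)}{(\zeta\tau)^{t-1}}\le\Big(\frac{2\alpha t}{\gamma}\Big)^{t-1}.$$

Therefore $\gamma\le2t\,\alpha^{1-1/t}\max\{1,n^{1/t}/s\}$. Since $\beta\le H_n\gamma$, the result follows from Theorem 5. □

## 4. Matroids Without Good Decompositions

The following theorem contains the lower bound in Theorem 2.

**Theorem 11.** *For every $t\ge2$ there is a constant $\kappa_t$ such that $b(n,\alpha,s)\ge\Phi_t(n,\alpha,s)/(\log2n)^{\kappa_t}$ for all $n\ge2$, $\alpha\le n$ and $s\ge1$.*

Each element will receive a random set of labels. The elements that share $j$ given labels will behave like a subspace of codimension $j$, and we will bound their rank by a prescribed number $R_j$. Inclusion-exclusion then suggests a rank for any union of such sets. We show that these suggested ranks are consistent as long as the union is sparse in a suitable sense.

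### 4.1. Parameters

Put $h=t-1$. By increasing $\kappa_t$, we may assume that $n$ is large in terms of $h$. Let $D=\lceil\log4n\rceil$, and let $\lambda$ be the power of two with $D^{h+2}\le\lambda<2D^{h+2}$.

Suppose first that $n/\alpha<\lambda^{h^2}$. Then $\Phi_t\le\lambda^h\alpha/s$. The matroid with $\alpha$ parallel elements has $b_s\ge\alpha/s$, and we are done. So assume that $n/\alpha\ge\lambda^{h^2}$, and define:

- $R_0$, the power of two with $12n/\alpha\le R_0<24n/\alpha$;
- $a\ge1$, the largest power of two with $a^h\le R_0\lambda^{-h^2}$;
- $R_j=R_0\,a^{-j}\lambda^{-\binom j2}$ for all $j\ge0$;
- $K=\lceil\alpha^{1/t}\rceil\lambda^{2h}$ and $q=Ka$.

Then $R_0\ge\dots\ge R_h\ge\lambda$ are integers, and $a\ge(n/\alpha)^{1/h}/(2\lambda^h)$. Also, $q$ is a multiple of 16. For $j\le2h$ we have $qR_{j+1}/R_j=K/\lambda^j\ge\alpha^{1/t}$. Hence $R_jq^j\ge12n\alpha^{j/t-1}$ for $j\le2h$, and so

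$$nq^{-j}\le\alpha R_j/12\quad(0\le j\le h),\qquad nq^{-j}\le R_j\quad(h<j\le2h).\tag{4}$$

The set of labels is $V=[D]\times[q]$. For $\sigma\subseteq V$ we write $R_\sigma=R_{|\sigma|}$. The definition of $R_j$ gives the identity

$$R_{\sigma\cup\pi}R_{\sigma\cap\pi}=R_\sigma R_\pi\,\lambda^{-|\sigma\setminus\pi|\cdot|\pi\setminus\sigma|}.\tag{5}$$

### 4.2. Sparse Upsets

A *face* is a subset of $V$ of size at most $h$, possibly empty. An *upset* is a family $\mathcal U$ of faces such that every face containing a member of $\mathcal U$ is in $\mathcal U$. Its *generators* are its minimal members. Its *weight* $W(\mathcal U)$ is the sum of $R_\sigma$ over its generators $\sigma$.

The *load* of $\mathcal U$ on a face $\pi$ is the sum of $R_\sigma$ over the generators $\sigma\supseteq\pi$. We call $\mathcal U$ *$C$-sparse* if the load on every face $\pi$ is at most $CR_\pi$. The upset $\langle\sigma\rangle$ whose only generator is $\sigma$ is 1-sparse.

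**Lemma 12.** *Let $\mathcal U$ be $C$-sparse and let $\pi$ be a face. The sum of $R_{\sigma\cup\pi}$ over all generators $\sigma$ is at most $2^hCR_\pi$. The sum over the generators that are incomparable with $\pi$ is at most $2^hCR_\pi/\lambda$.*

*Proof.* Group the generators by $\eta=\sigma\cap\pi$. There are at most $2^h$ groups. By (5), $R_{\sigma\cup\pi}\le R_\sigma R_\pi/R_\eta$, with a further factor of $1/\lambda$ if $\sigma$ and $\pi$ are incomparable. Within a group, the numbers $R_\sigma$ sum to at most $CR_\eta$. □

**Lemma 13.** *If $\mathcal U$ is $C$-sparse and $\mathcal U'$ is $C'$-sparse, then $\mathcal U\cup\mathcal U'$ is $(C+C')$-sparse and $\mathcal U\cap\mathcal U'$ is $4^hCC'$-sparse.*

*Proof.* Each generator of the union is a generator of $\mathcal U$ or of $\mathcal U'$, which gives the first claim.

Each generator of the intersection has the form $\sigma\cup\sigma'$, where $\sigma$ and $\sigma'$ are generators of $\mathcal U$ and $\mathcal U'$. If it contains $\pi$, then $\sigma\cup\pi$ is a face and $\sigma\cup\sigma'=\sigma'\cup(\sigma\cup\pi)$. Sum first over $\sigma'$ and then over $\sigma$, using Lemma 12 each time. The load on $\pi$ is at most $2^hC'\sum_\sigma R_{\sigma\cup\pi}\le4^hCC'R_\pi$. □

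Let $C_0=4^{h+1}$, $C_1=4^hC_0$ and $C_2=h(2^hC_1)^h$.

Call a set of labels *composite* for $\mathcal U$ if it equals $\sigma_1\cup\dots\cup\sigma_j$ for some generators $\sigma_1,\dots,\sigma_j$ such that:

- $j\ge2$;
- no $\sigma_i$ is contained in the union of the earlier ones;
- $\sigma_1\cup\dots\cup\sigma_{j-1}$ is a face.

If $\emptyset$ is a generator, then it is the only one and there are no composite sets. Otherwise $j\le h+1$, and composite sets have size at most $2h$.

Suppose that $\mathcal U$ is $C_1$-sparse. Sum over $\sigma_j,\sigma_{j-1},\dots,\sigma_2$ in this order, using Lemma 12. The last step gains a factor of $1/\lambda$, since distinct generators are incomparable. Summing also over $\sigma_1$ and $j$ gives

$$\sum_{\rho\text{ composite}}R_\rho\le C_2W(\mathcal U)/\lambda.\tag{6}$$

For a face $\rho$, define the Möbius coefficient

$$u_\rho(\mathcal U)=\sum_{\sigma\subseteq\rho}(-1)^{|\rho\setminus\sigma|}\,\mathbf 1[\sigma\in\mathcal U].$$

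Then $|u_\rho|\le2^h$, and $u_\rho=1$ when $\rho$ is a generator. By Möbius inversion, $\sum_{\rho\subseteq\sigma}u_\rho=\mathbf 1[\sigma\in\mathcal U]$ for every face $\sigma$.

Moreover, $u_\rho=0$ unless $\rho$ is a union of one or more generators. Indeed, if $\rho$ contains no generator, then all terms vanish. If some $v\in\rho$ lies in no generator contained in $\rho$, then the terms cancel in pairs that differ in $v$. It follows that $u_\rho\ne0$ only if $\rho$ is a generator or is composite.

### 4.3. The Rank Function

Let $X=[n]$. Each element $e$ receives a set $V_e\subseteq V$ consisting of one uniformly random label from each block $\{i\}\times[q]$. All choices are independent. Let

$$X_\sigma=\{e:\sigma\subseteq V_e\},\qquad X(\mathcal U)=\bigcup_{\sigma\in\mathcal U}X_\sigma.$$

Note that $\Pr[e\in X_\sigma]\le q^{-|\sigma|}$ for every $\sigma\subseteq V$.

A *pair* $(P,\mathcal U)$ consists of an upset $\mathcal U$ and a set $P$ with $X(\mathcal U)\subseteq P\subseteq X$. Its *cost* is the integer

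$$\varphi(P,\mathcal U)=|P|+\sum_{\text{faces }\rho}u_\rho(\mathcal U)\,\big(R_\rho-|X_\rho|\big).$$

In particular, $\varphi(P,\emptyset)=|P|$ for the empty upset, and $\varphi(X_\sigma,\langle\sigma\rangle)=R_\sigma$. Componentwise unions and intersections of pairs are pairs. The cost is linear in the indicator vectors of $P$ and $\mathcal U$, so

$$\varphi(P,\mathcal U)+\varphi(P',\mathcal U')=\varphi(P\cup P',\mathcal U\cup\mathcal U')+\varphi(P\cap P',\mathcal U\cap\mathcal U').\tag{7}$$

**Lemma 14.** *With positive probability, all of the following hold.*

*(a) Every $S\subseteq X$ with $|S|\le q/16$ satisfies $|\bigcup_{e\in S}V_e|\ge D|S|/2$.*

*(b) Every face $\sigma$ satisfies $|X_\sigma|\le\alpha R_\sigma/2$.*

*(c) Every pair in which $\mathcal U$ is $C_1$-sparse satisfies $\varphi(P,\mathcal U)\ge|P\setminus X(\mathcal U)|+W(\mathcal U)/2$.*

*Proof.* Let $N\le(Dq+1)^h$ be the number of faces. Since $q\le48n^2\lambda^{2h}$, we have $\log N=O_h(D)$.

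(a) Reveal the $Dj$ labels of a $j$-element set one at a time, where $j\le q/16$. Given the past, each label repeats an earlier one with probability at most $1/16$. So at least half of them are repeats with probability at most $2^{Dj}16^{-Dj/2}=2^{-Dj}$. Thus (a) fails with probability at most $\sum_{j\ge1}(n2^{-D})^j\le1/3$.

(b) By (4) and (1), this fails with probability at most $N2^{-\lambda/2}=o(1)$.

(c) The claim is clear for the empty upset. Fix a nonempty $C_1$-sparse upset $\mathcal U$ of weight $W$. We have

$$\varphi(P,\mathcal U)=|P\setminus X(\mathcal U)|+\sum_\rho u_\rho R_\rho+\sum_{e\in X}\delta_e,\qquad\text{where }\ \delta_e=\mathbf 1[e\in X(\mathcal U)]-\sum_{\text{faces }\rho\subseteq V_e}u_\rho.$$

By (6), the first sum is at least $W-2^hC_2W/\lambda\ge3W/4$.

Call $e$ *bad* if $V_e$ contains a composite set of size greater than $h$. Suppose that $e$ is not bad, and let $\sigma$ be the union of the generators contained in $V_e$. Then $\sigma$ is a face, since otherwise adding these generators one at a time would produce such a composite set. Hence

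$$\sum_{\text{faces }\rho\subseteq V_e}u_\rho=\sum_{\rho\subseteq\sigma}u_\rho=\mathbf 1[\sigma\in\mathcal U]=\mathbf 1[e\in X(\mathcal U)],$$

and $\delta_e=0$. For a bad element, $\delta_e\ge-\Gamma$, where $\Gamma=2^h(D+1)^h$. So it suffices to show that there are at most $W/(4\Gamma)$ bad elements.

Elements are bad independently of one another. By (4) and (6), the expected number of bad elements is at most $C_2W/\lambda$. This is at most $W/(24\Gamma)$, because $\lambda\ge D^{h+2}$ and $n$ is large. By (1), there are too many bad elements with probability at most $2^{-W/(4\Gamma)}$.

If $\mathcal U$ has $g$ generators, then $W\ge gR_h\ge g\lambda$. Also $\lambda/(4\Gamma)=\Omega_h(D^2)$, which exceeds $\log N+3$ for large $n$. At most $N^g$ upsets have $g$ generators. So (c) fails with probability at most $\sum_{g\ge1}8^{-g}=1/7$. □

Fix labels that satisfy Lemma 14, and define

$$r(Y)=\min\{\varphi(P,\mathcal U):(P,\mathcal U)\text{ is a pair},\ Y\subseteq P,\ \mathcal U\text{ is 2-sparse}\}.$$

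Unions and intersections of 2-sparse upsets need not be 2-sparse. The next lemma repairs them without increasing the cost.

**Lemma 15.** *If $(P,\mathcal U)$ is a pair and $\mathcal U$ is $C_0$-sparse, then $r(P)\le\varphi(P,\mathcal U)$.*

*Proof.* If $\mathcal U$ is 2-sparse, there is nothing to prove. Otherwise some face $\rho$ has load greater than $2R_\rho$. Then $\rho\notin\mathcal U$, since a member of $\mathcal U$ is contained in no generator other than itself. Replace the pair by $(P\cup X_\rho,\ \mathcal U\cup\langle\rho\rangle)$. By (7), the cost changes by

$$R_\rho-\varphi(P\cap X_\rho,\ \mathcal U\cap\langle\rho\rangle).$$

The upset $\mathcal U\cap\langle\rho\rangle$ is $C_1$-sparse by Lemma 13. Its generators include all generators of $\mathcal U$ that contain $\rho$, so its weight exceeds $2R_\rho$. By Lemma 14(c), the change in cost is negative.

The new upset gains the generator $\rho$ and loses the generators that contain $\rho$. The load on a face $\pi\subseteq\rho$ gains $R_\rho$ and loses more than $2R_\rho$. The load on any other face gains nothing. So the new upset is still $C_0$-sparse, and we may repeat. The upset grows at each step, so the process ends with a 2-sparse upset. □

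**Lemma 16.** *The function $r$ is the rank function of a matroid $M$ with $\alpha(M)\le\alpha$. Moreover, $r(X_{\{v\}})\le R_1$ for every label $v$.*

*Proof.* The function $r$ is integer-valued and nondecreasing. The pair $(Y,\emptyset)$ shows that $r(Y)\le|Y|$, and Lemma 14(c) shows that $r(Y)\ge0$.

Take optimal pairs for $Y$ and $Y'$. By Lemma 13, the union and the intersection of their upsets are $C_0$-sparse. So (7) and Lemma 15 give

$$r(Y)+r(Y')\ge r(Y\cup Y')+r(Y\cap Y').$$

These properties characterize matroid rank functions [15].

Let $(P,\mathcal U)$ be optimal for $Y$. Summing Lemma 14(b) over the generators gives $|X(\mathcal U)|\le\alpha W(\mathcal U)/2$. By Lemma 14(c),

$$r(Y)\ge|P\setminus X(\mathcal U)|+|X(\mathcal U)|/\alpha\ge|Y|/\alpha.$$

So $M$ is loopless, and $\alpha(M)\le\alpha$ by Edmonds' theorem. The pair $(X_{\{v\}},\langle\{v\}\rangle)$ proves the last claim. □

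### 4.4. The Matroid Has No Good Partition

*Proof of Theorem 11.* Consider a $b$-partition of $M$ into parts of size at most $s$. By Lemma 14(a), the number of distinct labels on a part $S$ is at least

$$\frac D2\min\Big\{|S|,\frac q{16}\Big\}\ \ge\ \frac{D|S|}2\min\Big\{1,\frac q{16s}\Big\}.$$

Sum this over the parts and average over the $Dq$ labels. We find a label $v$ such that $X_{\{v\}}$ meets at least $\min\{n/(2q),\ n/(32s)\}$ parts. This set has rank at most $R_1=R_0/a<24n/(\alpha a)$. By Observation 7,

$$b\ \ge\ \min\Big\{\frac\alpha{48K},\ \frac{\alpha a}{768s}\Big\}\ \ge\ \frac{\Phi_t(n,\alpha,s)}{1536\,\lambda^{2h}}.$$

Since $\lambda<2D^{h+2}$, the theorem follows. □

## 5. Applications of Our Techniques

### 5.1. The Trade-off Between $b$ and $c$

*Proof of Corollary 3.* Suppose that $b^3c\ge Cn(\log2n)^4$. Let $\alpha=\alpha(M)$ and $s=\lfloor c\alpha\rfloor\ge c\alpha/2$. If $\alpha\le b$, use singletons. If $n/s\le b$, use any partition into at most $b$ parts of size at most $s$.

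Otherwise $\alpha<2n/(bc)$ and $\alpha n/s^2\le4n/(c^2\alpha)<4n/(bc)$. Theorem 8 with $t=2$ then gives

$$b_s(M)=O(\log^2n)\sqrt{n/(bc)},$$

which is at most $b$ when $C$ is large enough.

For the second statement, let $\Lambda=(\log2n)^{\kappa_2}$, and suppose that $b^3c\le n/(10\Lambda^3)$. Put $\alpha=\lceil4b^2\Lambda^2\rceil\le5b^2\Lambda^2\le n$ and $s=\lfloor c\alpha\rfloor$. By Theorem 11,

$$b(n,\alpha,s)\ge\min\{\sqrt\alpha,\ n/s\}/\Lambda\ge2b.$$

A matroid that attains this bound is not $(b,c)$-decomposable. Adding coloops gives one with exactly $n$ elements. □

### 5.2. Finding Decompositions with an Oracle

*Proof of Theorem 6.* Suppose that $b^2c\ge2n$, and compute $\alpha=\alpha(M)$ with Edmonds' algorithm [8]. If $\alpha\le b$, return singletons. Otherwise $\lfloor c\alpha\rfloor\ge bc/2\ge n/b$, and we return any partition into at most $b$ parts of size at most $c\alpha$.

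For the converse, let $d=\lceil k\log n\rceil+8$, so that $192\,b^2cd\le n$. Let $R=\lfloor n/(24b)\rfloor\ge1$. Let $A$ contain each element independently with probability $p=4bd/n$. Consider the laminar matroid $M_A$ in which $I$ is independent if $|I|\le R$ and $|I\cap A|\le d$. By (1), $|A|\le24bd$ except with probability $2^{-24bd}$, and in that case $\alpha(M_A)\le48b$.

Fix the algorithm's random bits, and answer its queries according to the uniform matroid of rank $R$. The queries and the output are then independent of $A$. An answer is wrong for $M_A$ only if the query $Q$ has $|Q|\le R$ and $|Q\cap A|>d$. By (1), some answer is wrong with probability at most $n^k2^{-d}\le2^{-8}$.

Outside these two events, the output can be valid only if its parts have size at most $48bc\le1/p$. In that case $A$ meets each part $S$ independently with probability at least $p|S|/2$. So it meets at least $2bd$ parts in expectation. By the lower-tail Chernoff bound [14], it meets at most $bd$ parts with probability at most $e^{-bd/4}\le e^{-2}$. If it meets more than $bd$ parts, then the output is not a $b$-partition, since $r(A)\le d$.

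The success probability is therefore at most $2^{-24bd}+2^{-8}+e^{-2}<1/2$. □

### 5.3. Linear Matroids

We do not claim that the matroids of Section 4 are representable. However, when $s=n^{1/t}$, the generator matrices of Reed–Muller codes already match Theorem 8.

**Proposition 17.** *Let $q$ be a prime power, $t\ge2$ and $1\le d<q$. Let $M$ be the linear matroid on the $n=q^t$ points of $\mathbb F_q^t$, in which a point is represented by the values of all monomials of degree at most $d$. Then $\alpha(M)=\lceil n/\binom{d+t}t\rceil$ and $b_q(M)\ge\alpha(M)^{1-1/t}/(4t)$.*

*Proof.* The rank of $M$ is $R=\binom{d+t}t$. Translations are automorphisms, so the translates of a basis cover each point exactly $R$ times. Hence $|Z|\le(n/R)\,r(Z)$ for all $Z$, and $\alpha(M)=\lceil n/R\rceil$.

Consider a $b$-partition into parts of size at most $q$. At most $nq/2$ pairs of points lie in a common part. A random affine hyperplane contains a given pair with probability at most $q^{-2}$. So some hyperplane contains at most $q^{t-1}/2$ such pairs, and therefore meets at least $q^{t-1}/2$ parts.

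The rank of a hyperplane is $\binom{d+t-1}{t-1}=Rt/(d+t)$. Since $R\le(d+t)^t$, Observation 7 gives

$$b\ \ge\ \frac nR\cdot\frac{d+t}{2tq}\ \ge\ \frac{(n/R)^{1-1/t}}{2t}\ \ge\ \frac{\alpha(M)^{1-1/t}}{4t}.\qquad\square$$

Take $t=2$, $q\ge4$ and $d=\lceil\sqrt{2q}\rceil$. Then $\alpha(M)\le q$ and $\alpha(M)=\Omega(q)$. So there are linear matroids whose $(b,1)$-decompositions all have $b=\Omega(n^{1/4})$.

## 6. Conclusion and Open Problems

For parts of size at least $n^\epsilon$, the worst case of partition decomposition is now known up to polylogarithmic factors. Some questions remain.

- For linear matroids and $c=1$, the worst-case exponent of $b$ lies between $1/4$ and $1/3$. What is it?
- Given a matrix representing a matroid, can a $(b,1)$-decomposition with $b=O(n^{1/2-\delta})$ be found in polynomial time for some $\delta>0$?
- Is the logarithmic factor in Theorem 5 necessary?
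- What are the exact logarithmic factors in Corollary 3?

## References

[1] Dorna Abdolazimi, Anna R. Karlin, Nathan Klein, and Shayan Oveis Gharan. Matroid partition property and the secretary problem. arXiv:2111.12436, 2021.

[2] Stephen Arndt, Benjamin Moseley, Kirk Pruhs, Chaitanya Swamy, and Michael Zlatin. Approximation algorithms for matroid-intersection coloring with applications to Rota's basis conjecture. arXiv:2604.03735, 2026.

[3] Stephen Arndt, Benjamin Moseley, Kirk Pruhs, and Michael Zlatin. Efficiently coloring the intersection of a general matroid and combinatorial matroids. arXiv:2508.19473, 2025.

[4] Maria-Florina Balcan and Nicholas J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing*, 47(3):703–754, 2018.

[5] Kristóf Bérczi and Tamás Schwarcz. Rainbow and monochromatic circuits and cuts in binary matroids. arXiv:2012.05037, 2020.

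[6] Kristóf Bérczi, Tamás Schwarcz, and Yutaro Yamaguchi. List coloring of two matroids through reduction to partition matroids. *SIAM Journal on Discrete Mathematics*, 35(3):2192–2209, 2021.

[7] Shaddin Dughmi, Yusuf Hakan Kalayci, and Neel Patel. Limitations of stochastic selection problems with pairwise independent priors. In *Symposium on Theory of Computing*, 2024.

[8] Jack Edmonds. Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards*, 69B:67–72, 1965.

[9] Michel X. Goemans, Nicholas J. A. Harvey, Satoru Iwata, and Vahab Mirrokni. Approximating submodular functions everywhere. In *Symposium on Discrete Algorithms*, 2009.

[10] Ehud Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62(2):147–166, 1993.

[11] Sungjin Im, Benjamin Moseley, and Kirk Pruhs. The matroid intersection cover problem. *Operations Research Letters*, 49(1):17–22, 2021.

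[12] Marilena Leichter, Benjamin Moseley, and Kirk Pruhs. An efficient reduction of a gammoid to a partition matroid. In *European Symposium on Algorithms*, pages 62:1–62:13, 2021.

[13] Marilena Leichter, Benjamin Moseley, and Kirk Pruhs. On the impossibility of decomposing binary matroids. arXiv:2206.12896, 2022.

[14] Michael Mitzenmacher and Eli Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[15] James Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

[16] Zoya Svitkina and Lisa Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.
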